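# The Price of Priority for Information Freshness in a Symmetric Two-user Broadcast Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much Age of Information (AoI) one user must give up when an equally strong user has priority. A source broadcasts $K$-symbol updates, with perfect feedback, over two independent erasure links with the same success probability $p=1-q$. The schemes of Feng and Yang keep user 1 at its greedy AoI and leave user 2 with an excess AoI of order $K$. For fixed $p$ and $K\to\infty$, we show that the smallest possible excess is asymptotic to $\frac1p\big(\frac{3(1+q)^2}{2q}\big)^{1/3}K^{2/3}$. More generally, when user 1 accepts an excess of $o(\sqrt{K/\ln K})$, we determine the smallest excess of user 2 up to a factor $1+o(1)$. The tradeoff is a line segment followed by a hyperbola. Threshold schemes achieve it, and the converse covers all causal codes with zero-error decoding, linear or not. If user 2 sends no feedback and user 1 is served greedily on every sample path, the smallest excess becomes $\Theta(K^{3/4}(\ln K)^{1/4})$.

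## I. Introduction

The AoI of a receiver is the time since the generation of the newest update it holds [1]. When updates consist of many symbols and the channel erases some of them, the AoI depends on the code as well as on the sampling times.

For a single erasure link, rateless and fixed-length codes are compared in [2], and rules for abandoning an unlucky update are studied in [3], [4]. For several receivers, [2] analyzes a source that waits until everyone has decoded, [5] a source that waits only for a priority group, and [6] optimizes the preemption of a rateless code. None of these schemes mixes different updates. Coding across the single-packet updates of different streams is studied in [7], [8].

The closest work is that of Feng and Yang [9]. Their source starts a new $K$-symbol update whenever a strong user decodes. By mixing consecutive updates, they reduce the AoI of a weak user from exponential to linear in $K$, at no cost to the strong user. They give no converse over general codes, and they assume that the two success probabilities differ.

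In this paper, we ask what priority costs when the two links are *equally good*. User 2 then falls behind only by chance. We measure each user's excess AoI over the greedy single-user value. Waiting for both users, as in [2], gives each an excess of order $\sqrt K$. The schemes of [9] give user 1 no excess and user 2 an excess of order $K$.

Specifically, we prove the following for large $K$ and zero-error decoding.

- If user 1 has no excess, the optimal excess of user 2 is of order $K^{2/3}$, with an explicit constant.
- If user 1 accepts an excess $e=o(\sqrt{K/\ln K})$, the optimal excess of user 2 falls linearly until $e$ is of order $K^{1/3}$. Beyond that point it is asymptotic to $(1+q)K/(4p^2e)$.
- If user 1 is served greedily on every sample path and user 2 is silent, the optimal excess is of order $K^{3/4}(\ln K)^{1/4}$.

Our scheme lets user 2 carry a backlog from one update to the next. The backlog is a random walk, which the source controls either by dropping an update or by waiting. Random walks describe receiver lag in online network coding as well [10]. The two controls are discrete versions of impulse and instantaneous control of Brownian motion [11]–[13], where cube-root laws are classical [14], and we borrow the potential-function method from that literature. The main work is the converse, which finds such a backlog inside an arbitrary code with arbitrary sampling times.

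## II. System Model

We use the model of [9] with equal links. Symbols belong to a finite field $\mathbb F$. At each time $s=0,1,\dots$, an update $u_s$ becomes available. The updates are independent and uniform on $\mathbb F^K$.

In slot $t$, which occupies $(t-1,t]$, the source sends a symbol $x_t$. User $i$ receives it if $v_{i,t}=1$ and sees an erasure otherwise. The $v_{i,t}$ are i.i.d. Bernoulli$(p)$, where $p\in(0,1)$ is fixed and $q=1-p$. A scheme is any sequence of maps
$$x_t=f_t(u_0,\dots,u_{t-1},\mathbf v^{t-1},\omega),$$
where $\mathbf v^{t-1}$ is the erasure history of both links and $\omega$ is independent common randomness. The users know $\omega$ and the erasure history, so they know which function of the updates was sent.

Let $y_i^t$ be the observations of user $i$ up to time $t$. User $i$ has *decoded* $u_s$ at time $t$ if, for the realized $\mathbf v^t$ and $\omega$, $u_s$ is a function of $y_i^t$. Thus decoding must be correct for all values of the updates. Let $g_i(t)$ be the largest such $s$, or $-1$ if there is none. The AoI and its average are
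$$\delta_i(t)=t-g_i(\lfloor t\rfloor),\qquad \Delta_i=\limsup_{T\to\infty}\mathbb E\Big[\frac1T\int_0^T\delta_i(t)\,dt\Big].$$

We write $N_i(t,t')$ for the number of receptions of user $i$ in slots $t+1,\dots,t'$, and set
$$m=\frac Kp,\qquad \sigma^2=2qK,\qquad \kappa=\frac1{1+q},\qquad \rho=p(1-\kappa),\qquad \eta=\sqrt{K\ln K},$$
$$A=\Big(\frac{3m\sigma^2}{4\rho^2}\Big)^{1/3}=\frac1p\Big(\frac{3(1+q)^2}{2q}\Big)^{1/3}K^{2/3},\qquad B=\frac{\sigma^2}{8p\rho}=\frac{(1+q)K}{4p^2}.$$
All asymptotics are for $K\to\infty$, and implied constants depend only on $p$. We write $a\ll b$ for $a=o(b)$.

## III. Greedy Baseline

Call a scheme *greedy for user 1* if the following holds on every sample path and for every $j\ge1$: at its $jK$-th reception, user 1 decodes the update generated at the time of its $(j-1)K$-th reception (time 0 if $j=1$).

The delivery times $T_j$ are then i.i.d. with mean $m$ and variance $qK/p^2$. As in [2], the AoI of user 1 is
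$$\Delta_G=\mathbb E T+\frac{\mathbb E T^2}{2\,\mathbb E T}=\frac{3m}2+\frac q{2p}.$$
For any scheme, define the *excess AoI* $e_i=\Delta_i-\Delta_G$.

Both schemes of [9] are greedy for user 1. When the users start an update together, user 2 finishes later with probability tending to $1/2$. Their rateless scheme then loses that update for user 2, and their adaptive scheme completes it but loses the next one. In both cases user 2 misses a constant fraction of the updates, so $e_2=\Theta(K)$.

## IV. Threshold Coding Scheme

The scheme has an integer threshold $b$ and runs in cycles. Cycle $j$ serves the update $U_j$ generated at its start. The source keeps a counter $\beta_{j-1}\in\{0,\dots,b\}$, with $\beta_0=0$. Unless $U_{j-1}$ has been dropped, user 2 lacks at most $\beta_{j-1}$ of its symbols.

- **Catch-up phase.** This phase runs while user 2 lacks part of $U_{j-1}$, and is skipped if $U_{j-1}$ was dropped. Let $a$ be the first symbol of $U_j$ that user 1 lacks. If user 2 also lacks $a$, send $a$. Otherwise send $a+a'$, where $a'$ is a symbol of $U_{j-1}$ that user 2 lacks.
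- **Common phase.** If both users lack some symbol of $U_j$, send it. Otherwise send a symbol of $U_j$ that user 1 lacks, plus one that user 2 lacks if there is any.

The first rule is essentially phase 2 of [9], and the second is the usual two-user XOR rule [15]. Unlike [9], we return to the common phase *within* the cycle, so that user 2 keeps working on $U_j$.

Every reception gives user 1 a new symbol of $U_j$. Whichever phase is running stops at the $K$-th such reception, after $T_j$ slots. Let $\xi_j$ be $K$ minus the number of receptions of user 2 in these slots. Until user 2 has all of $U_j$, each of its receptions gives it a new symbol of $U_{j-1}$ or $U_j$. It therefore lacks at most
$$Y_j=(\beta_{j-1}+\xi_j)^+$$
symbols of $U_j$. If $Y_j\le b$, the cycle ends with $\beta_j=Y_j$. Otherwise the action depends on the mode of the scheme.

- **Drop mode.** Drop $U_j$ for user 2, set $\beta_j=0$, and end the cycle.
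- **Wait mode.** Send symbols of $U_j$ that user 2 lacks (anything, if there are none) until it has had $Y_j-b$ further receptions. Then set $\beta_j=b$ and end the cycle.

The drop mode is greedy for user 1. Both modes work over every field, including $\mathbb F_2$.

## V. Analysis of the AoI at Both Users

### A. Analysis of the backlog

The $\xi_j$ are i.i.d. By Wald's identities, they have mean $0$ and variance $2pqm=\sigma^2$. Each is a sum of $K$ i.i.d. centered variables with exponential tails, so $\mathbb E|\xi|^3=O(\sigma^3)$.

The counter is a finite Markov chain, and the system restarts whenever $Y_j=0$, which is possible from every state. Expectations in this section are stationary, and $\Delta_i$ is the mean area under $\delta_i$ per cycle divided by the mean cycle length. Put $h=(Y-b)^+$, and note that $h\le|\xi|$.

**Lemma 1.** *Let $b\gg\sigma$. In drop mode, $\mathbb P[\mathrm{drop}]\le\sigma^2/b^2$ and $\mathbb E\beta\le(1+o(1))b/3$. In wait mode, $\mathbb Eh\le\sigma^2/(2b)$ and $\mathbb E\beta\le(1+o(1))b/2$.*

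*Proof.* Let $\beta'$ be the next state. Since $Y^2\le(\beta+\xi)^2$ and $Y^3\ge(\beta+\xi)^3$, stationarity gives
$$\mathbb E[Y^2-\beta'^2]\le\sigma^2,\qquad 3\sigma^2\,\mathbb E\beta\le\mathbb E[Y^3-\beta'^3]+O(\sigma^3).$$

In drop mode, $Y^2-\beta'^2=Y^2\mathbf 1\{h>0\}$, which bounds the drop probability. Also,
$$Y^3-\beta'^3\le bY^2\mathbf 1\{h>0\}+2b^2h+2h^3.$$
By Hölder's inequality, $\mathbb Eh=O(\sigma(\sigma/b)^{4/3})=o(\sigma^2/b)$. Hence $\mathbb E[Y^3-\beta'^3]\le(1+o(1))b\sigma^2$.

In wait mode, $Y^2-\beta'^2=2bh+h^2$, which bounds $\mathbb Eh$. Also, $Y^3-\beta'^3=3b^2h+3bh^2+h^3$, and $\mathbb Eh^2\le(\mathbb Eh\,\mathbb Eh^3)^{1/2}=o(\sigma^2)$. Hence $\mathbb E[Y^3-\beta'^3]\le(\frac32+o(1))b\sigma^2$. ∎

### B. Bounds on $e_1$ and $e_2$

Divide the slots into *runs*, each ending with a reception of user 1. Independently across runs, user 2 receives at least one symbol of a run with probability $p/(1-q^2)=\kappa$.

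**Lemma 2.** *Let $\eta\ll b\ll K$. Then $e_1=0$ in drop mode and $e_1=\mathbb Eh/(2p)+O(1)$ in wait mode. In both modes,*
$$e_2\le \mathbb E\beta/\rho+m\,\mathbb P[\mathrm{drop}]+O(\eta).$$

*Proof.* Let $X_j$ be the length of cycle $j$. The area under $\delta_1$ in this cycle is $X_{j-1}T_j+X_j^2/2$, and $T_j$ is independent of $X_{j-1}$. Thus
$$\Delta_1=m+\frac{\mathbb EX}2+\frac{\operatorname{Var}X}{2\,\mathbb EX}.$$
In drop mode, $X=T$. In wait mode, $\mathbb EX=m+\mathbb Eh/p$ and $\operatorname{Var}X=O(K)$. This proves the claims on $e_1$.

During catch-up, the first reception of user 2 in a run gives it a symbol of $U_j$, and every later one gives it a symbol of $U_{j-1}$. By Hoeffding's inequality, with high probability $r\le m$ slots of catch-up yield at least $pr-\kappa pr-O(\eta)=\rho r-O(\eta)$ old symbols. More precisely, given the past, a cycle is *typical* with probability at least $1-K^{-10}$, meaning that

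- $|X_j-m|$ and $|\xi_j|$ are $O(\eta)$, and
- the catch-up phase is completed within $\beta_{j-1}/\rho+O(\eta)$ slots.

If cycles $j-3,\dots,j$ are typical, then
$$\int_{\text{cycle }j}\delta_2\le\frac32m^2+\frac{m\beta_{j-1}}\rho+m^2\,\mathbf 1\{U_{j-1}\text{ dropped}\}+O(K\eta).\tag{1}$$
Indeed, holding $U_{j-1}$ throughout the cycle would give area $\frac32m^2+O(K\eta)$. If $U_{j-2}$ was not dropped, user 2 has it, and its AoI is larger by at most $m+O(\eta)$ for as long as it lacks $U_{j-1}$. If $U_{j-2}$ was dropped, then $U_{j-3}$ and $U_{j-1}$ were not, because $b\gg\eta$, and $\beta_{j-1}=O(\eta)$. The additional area is then $O(K\eta)$.

Any three consecutive typical cycles deliver one of their updates to user 2. The number of cycles since its last delivery therefore has a geometric tail, and the area per cycle has second moment $O(K^4)$. By the Cauchy–Schwarz inequality, the cases not covered by (1) add $o(1)$ to the mean area. Take expectations and use $\mathbb EX\ge m$. ∎

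Define
$$\Psi(e)=\begin{cases}A-\dfrac{A^2}{4B}\,e,&0\le e\le 2B/A,\\[2mm] B/e,&e\ge 2B/A.\end{cases}$$

**Theorem 1.** *If $0\le e\ll\sqrt{K/\ln K}$, there is a scheme with $e_1\le e$ and $e_2\le(1+o(1))\Psi(e)$.*

*Proof.* Drop mode with $b=\lceil2\rho A\rceil$ has $e_1=0$ and
$$e_2\le(1+o(1))\Big(\frac b{3\rho}+\frac{m\sigma^2}{b^2}\Big)=(1+o(1))A.$$

Wait mode has $e_1\le2\rho B/b+O(1)$ and $e_2\le(1+o(1))b/(2\rho)$. For $e\ge2B/A=\Theta(K^{1/3})$, a suitable $b=(1+o(1))2\rho B/e$ satisfies $\eta\ll b\ll K$ and gives the claim.

For $e<2B/A$, toss a coin at time 0. With probability $eA/(2B)$, use the wait scheme designed for $2B/A$, and otherwise use the drop scheme. ∎

## VI. Lower Bound for Arbitrary Schemes

Fix a weight $\lambda$ with $\ln K\ll\lambda\le A^2/(4B)$, so that $\lambda=O(K^{1/3})$. We will bound $e_2+\lambda e_1$ from below.

It suffices to bound the expected average of $\delta_2+\lambda\delta_1$ over $[0,L]$, where $L=K^4$, uniformly over all schemes. To see this, take any later block of $L$ slots, condition on the earlier erasures, and fix all earlier updates to zero. The result is a scheme started afresh, and its ages are no larger than the original ones. We also fix $\omega$.

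### A. Entropy inequalities

For a fixed erasure history and $s\ge-1$, let
$$F_i(s,t)=H(y_i^t\mid u_0,\dots,u_s),$$
with logarithms to base $|\mathbb F|$. Then $F_i(s,t)=0$ for $t\le s+1$, and
$$F_i(s,t')\le F_i(s,t)+N_i(t,t')\qquad(t\le t').\tag{2}$$
If user $i$ has decoded $u_r$ at time $t$, then $F_i(r-1,t)-F_i(r,t)=I(u_r;y_i^t\mid u_0,\dots,u_{r-1})=K$. Since $F_i$ is nonincreasing in $s$, in this case
$$F_i(s,t)\ge K+F_i(s',t)\qquad(s<r\le s').\tag{3}$$

Put $\Lambda=30\ln K$. The second inequality below is a pathwise form of the physically degraded bound of [16].

**Lemma 3.** *With probability $1-O(K^{-7})$, for $i=1,2$, all $0\le t<t'\le L$ and all $-1\le s<t'$,*
$$|N_i(t,t')-p(t'-t)|\le\sqrt{\Lambda(t'-t)},\tag{4}$$
$$F_i(s,t')\ge\kappa F_{3-i}(s,t')-\sqrt{\Lambda(t'-s)}.\tag{5}$$

*Proof.* Let $\chi_t=H(x_t\mid y_1^{t-1},y_2^{t-1},u_0,\dots,u_s)\in[0,1]$. This number is determined by $\mathbf v^{t-1}$ and vanishes for $t\le s+1$. By the chain rule,
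$$F_i(s,t')\ge\sum_{t\le t'}\chi_tv_{i,t},\qquad F_{3-i}(s,t')\le\sum_{t\le t'}\chi_t\max(v_{1,t},v_{2,t}),$$
where the last sum is the joint conditional entropy of both users' observations. The terms $\chi_t(v_{i,t}-\kappa\max(v_{1,t},v_{2,t}))$ are martingale differences bounded by 1. Azuma's inequality and a union bound over $O(L^2)$ events give (4) and (5). ∎

We work on this event from now on. By (4), an interval of length $\ell$ in which user 1 has $k$ receptions satisfies
$$|k-p\ell|=O(\sqrt{\Lambda k}+\Lambda).\tag{6}$$

### B. The AoI at user 1

Let $d_1<\dots<d_n\le L$ be the times at which $g_1$ increases, and let $s_j=g_1(d_j)$. Set $d_0=0$, $s_0=-1$ and $d_{n+1}=L$. *Cycle $j$* is now $[d_{j-1},d_j)$. It has length $X_j$, and we write $k_j=N_1(d_{j-1},d_j)$. For $1\le j\le n$, define
$$J_j=F_1(s_j,d_j),\qquad a_j=N_1(s_j,d_j)-K,\qquad w_j=k_j-K+J_{j-1}-J_j,$$
with $J_0=0$. Thus $J_j$ is what user 1 already knows about later updates, and $w_j$ measures the receptions it wastes in cycle $j$.

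Applying (2) and (3) to $F_1(s_j-1,d_j)$ and to $F_1(s_{j-1},d_j)$ gives $0\le J_j\le a_j$ and $w_j\ge0$. Put
$$\bar a_j=\min(a_j,K),\qquad r_j=|k_j-K|+\bar a_j,$$
$$W=N_1(0,L)-nK,\qquad R=W+\sum_{j=1}^n\bar a_j,\qquad \bar R=\frac{mR}L.$$
We have $\sum_{j\le n}w_j=W-k_{n+1}-J_n$ and $(K-k_j)^+\le\min(J_{j-1},K)$. Therefore
$$\sum_{j\le n}w_j\le W,\qquad k_{n+1}\le W,\qquad n\le L/K,\qquad \sum_{j\le n}r_j\le3R.\tag{7}$$

The next lemma charges all these deviations from greedy service to user 1. Let $\bar\delta_1=\min(\delta_1,2m)$.

**Lemma 4.** $\displaystyle\frac1L\int_0^L\bar\delta_1\ge\frac{3m}2+(1-o(1))\frac{\bar R}{2p}-O(\ln^2K).$

*Proof.* Let $G(v)=\frac12\big[m^2-((m-v)^+)^2\big]$. In cycle $j+1$, the AoI starts at $d_j-s_j$. The integral of $(2m-\delta_1)^+$ over that cycle is therefore at most $m^2/2-G(d_j-s_j-m)$. Over cycle 1 it is at most $2m^2$. Hence
$$\int_0^L\bar\delta_1\ge\frac{3mL}2+\frac m2(L-nm)+\sum_{j=1}^nG(d_j-s_j-m)-2m^2.\tag{8}$$
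Let $M(t)=N_1(0,t)-pt$. Then $L-nm=(W-M(L))/p$, and $|M(L)|\le\sqrt{\Lambda L}$.

Choose $\tilde s_j\ge s_j$ with $N_1(\tilde s_j,d_j)=K+\bar a_j$, and put $\mu_j=M(d_j)-M(\tilde s_j)$. Then $\mu_j=O(\eta)$ and $d_j-s_j-m\ge(\bar a_j-\mu_j)/p$. The derivative $G'(v)=(m-v)^+$ is nonnegative and 1-Lipschitz, and $G(v)\ge mv/2$ on $[0,m]$. Expanding at $\bar a_j/p$ gives
$$G(d_j-s_j-m)\ge\frac{m\bar a_j}{2p}-\frac{m\mu_j}p-O(\eta\bar a_j+\eta^2).$$

User 1 has at most $r_j$ receptions between $\tilde s_j$ and $d_{j-1}$. By (6), $|M(d_{j-1})-M(\tilde s_j)|=O(r_j/\Lambda+\Lambda^2)$. Up to these errors, $\sum_j\mu_j$ telescopes to $M(d_n)$, so
$$\sum_j\mu_j=O\big(\sqrt{\Lambda L}+R/\Lambda+n\Lambda^2\big).$$
Substitute these bounds into (8) and divide by $L$. ∎

### C. The lag of user 2

The following quantity plays the role of the backlog:
$$z_j=K+J_j-F_2(s_{j-1},d_j)\quad(1\le j\le n),\qquad z_0=z_{n+1}=0.$$
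Define also
$$\zeta_j(t)=z_{j-1}+N_1(d_{j-1},t)-N_2(d_{j-1},t),\qquad D_j=\int_{d_{j-1}}^{d_j}(\delta_2-\bar\delta_1).$$

Set $r_{-1}=r_0=K$ and $r_{n+1}=K+k_{n+1}$. Let $\varepsilon_j=r_j+r_{j-1}+r_{j-2}$ and $\theta_j=\eta+\varepsilon_j$. By (6) and (7),
$$X_j=m+O(\theta_j),\qquad \sum_{j=1}^{n+1}\varepsilon_j=O(R+K).\tag{9}$$
Call cycle $j$ *regular* if $\varepsilon_j<K$. This forces $3\le j\le n$.

**Lemma 5.** *In a regular cycle, $z_{j-1}\ge-O(\theta_j)$, and at least one of the following holds:*

*(a) $D_j\ge m^2-O(K\theta_j)$;*

*(b) $D_j\ge mz_{j-1}^+/\rho-O(K\theta_j)$ and $z_j\ge\zeta_j(d_j)-w_j$.*

*Proof.* Write $\theta=\theta_j$. For $i\in\{j-2,j-1,j\}$, regularity gives $J_i\le a_i\le\theta$ and $|k_i-K|\le\theta$. Thus $d_j-s_{j-2}=O(K)$, and every use of (4) or (5) below has error $O(\eta)$. By (5),
$$F_2(s_i,d_i)=O(\theta)\qquad(i=j-2,\ j-1).\tag{10}$$
With (2), this gives $F_2(s_{j-2},d_{j-1})\le K+O(\theta)$, which proves the bound on $z_{j-1}$.

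Suppose that $g_2(t)>s_{j-1}$ at a time $t$ in the cycle. Then (2), (3) and (10) give $K\le p(t-d_{j-1})+O(\theta)$. This can happen only in a final part of the cycle of length $O(\theta)$, where we use $\delta_2-\bar\delta_1\ge-2m$. Elsewhere in the cycle, $\delta_2\ge\delta_1$.

Next, $N_1(s_{j-2},s_{j-1})=k_{j-1}+a_{j-2}-a_{j-1}$, so $s_{j-1}-s_{j-2}\ge m-O(\theta)$. Say that user 2 has *caught up* once it has decoded some $u_r$ with $s_{j-2}<r\le s_{j-1}$. Before it has caught up, and outside the final part of the cycle, we have $\delta_2-\bar\delta_1\ge m-O(\theta)$. If it has not caught up by time $d_j$, this proves (a).

Otherwise, at every integer $t\in[d_{j-1},d_j]$ by which it has caught up, (2) and (3) give
$$F_2(s_{j-1},t)\le F_2(s_{j-2},t)-K\le J_{j-1}-z_{j-1}+N_2(d_{j-1},t).\tag{11}$$
For $t=d_j$, this is exactly $z_j\ge\zeta_j(d_j)-w_j$.

Now take the first such time, $t=d_{j-1}+\tau$. Since user 1 decodes at $d_j$,
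$$F_1(s_{j-1},t)\ge K-N_1(t,d_j)\ge p\tau-O(\theta).$$
By (5), the left side of (11) is at least $\kappa p\tau-O(\theta)$. The right side is at most $p\tau-z_{j-1}+O(\theta)$. Hence $\tau\ge z_{j-1}^+/\rho-O(\theta)$. Since $D_j\ge m\tau-O(K\theta)$, (b) follows. ∎

### D. Bound on $e_2+\lambda e_1$

**Proposition 1.** *Uniformly over all schemes, $e_2+\lambda e_1\ge(2-o(1))\sqrt{\lambda B}$.*

*Proof.* Fix $\alpha\in(0,1)$. Let $\gamma=2(1-\alpha)\sqrt{\lambda B}$, so that $\gamma\le(1-\alpha)A$. Put $b=2\rho\gamma$ and
$$\phi(z)=\frac1{\rho\sigma^2}\int_0^{z^+}\big(y(b-y)\big)^+dy,\qquad \Phi(z)=\phi(z+C_0\eta),$$
where the constant $C_0$ is chosen below. The definitions of $A$ and $B$ give
$$0\le\Phi'\le\frac{\rho\gamma^2}{\sigma^2}\le(1-\alpha)\frac\lambda{2p},\qquad 0\le\Phi\le\frac{4\rho^2\gamma^3}{3\sigma^2}\le(1-\alpha)m.\tag{12}$$

In each slot, $\zeta_j$ moves by $+1$ or by $-1$ with probability $pq$ each. Define
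$$Q_j=pq\sum_{t=d_{j-1}}^{d_j-1}\big[\Phi(\zeta_j(t)+1)-2\Phi(\zeta_j(t))+\Phi(\zeta_j(t)-1)\big],$$
$$\mathcal M_j=\Phi(\zeta_j(d_j))-\Phi(z_{j-1})-Q_j.$$
The current cycle and the value of $\zeta_j(t)$ are determined by $\mathbf v^t$. So $\sum_j\mathcal M_j$ is the value at time $L$ of a martingale with increments $O(\lambda)$. After discarding another event of probability $O(K^{-7})$, this sum is $O(\lambda\sqrt{\Lambda L})$.

Let $c_j=\min(z_{j-1}^+,b)/\rho\le2\gamma$. We first show that a regular cycle satisfies
$$Q_j\ge\gamma X_j/m-c_j-O(\eta+\sqrt\lambda\,\varepsilon_j).\tag{13}$$

If $\varepsilon_j\le\eta$, then $z_{j-1}\ge-O(\eta)$ and $\zeta_j(t)=z_{j-1}+O(\eta)$. Choose $C_0$, depending only on $p$, so that all arguments of $\phi$ in $Q_j$ are then positive. For almost every $y>0$,
$$\phi''(y)\ge\frac{b-2\min(y,b)}{\rho\sigma^2}.$$
A second difference of $\phi$ is a local average of $\phi''$, and $pq/\sigma^2=1/(2m)$. Thus $Q_j\ge(X_j/m)(\gamma-c_j-O(\eta))$, and (13) follows from (9).

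If $\eta<\varepsilon_j<K$, then $Q_j$, $\gamma X_j/m$ and $c_j$ are all $O(b)$, because $|\phi''|=O(b/K)$. Since $b=O(\sqrt{\lambda K})=O(\sqrt\lambda\,\varepsilon_j)$, (13) holds again.

For large $K$, a regular cycle also satisfies
$$\frac{D_j}m+\Phi(z_j)-\Phi(\zeta_j(d_j))\ge c_j-(1-\alpha)\frac{\lambda w_j}{2p}-O(\theta_j).\tag{14}$$
In case (b) of Lemma 5, this follows from the bound on $\Phi'$. In case (a), the bound on $\Phi$ shows that the left side is at least $\alpha m-O(\theta_j)$, and $\alpha m\ge2\gamma\ge c_j$.

Adding (13) and (14),
$$\frac{D_j}m+\Phi(z_j)-\Phi(z_{j-1})-\mathcal M_j\ge\frac{\gamma X_j}m-(1-\alpha)\frac{\lambda w_j}{2p}-O(\eta+\sqrt\lambda\,\varepsilon_j).\tag{15}$$
This holds for the remaining cycles too, with $w_{n+1}=0$. Indeed, there $\varepsilon_j\ge K$, $X_j=O(\varepsilon_j)$, $D_j\ge-2mX_j$, $Q_j=O(X_j)$ and $0\le\Phi\le m$, so the error term absorbs everything.

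Sum (15) over $j$, multiply by $m/L$, and use (7) and (9):
$$\frac1L\int_0^L(\delta_2-\bar\delta_1)\ge\gamma-(1-\alpha)\frac{\lambda\bar R}{2p}-O(\eta+\sqrt\lambda\,\bar R).$$
Now add $\lambda+1$ times the inequality of Lemma 4. Since $\lambda\to\infty$, the total coefficient of $\bar R$ is positive for large $K$, and we may omit that term:
$$\frac1L\int_0^L(\delta_2+\lambda\delta_1)\ge(\lambda+1)\frac{3m}2+\gamma-O(\eta+\lambda\ln^2K).$$

On the discarded events we use $\delta_i\ge0$, which costs $o(1)$ in expectation. Finally, $\Delta_G=3m/2+O(1)$ and $\eta+\lambda\ln^2K\ll\sqrt{\lambda B}$. Since $\alpha$ was arbitrary, the claim follows. ∎

**Theorem 2.** *If $0\le e\ll\sqrt{K/\ln K}$, then over all schemes of Section II,*
$$\inf\{e_2:\ e_1\le e\}=(1+o(1))\,\Psi(e).$$
*In particular, if $\Delta_1\le\Delta_G$ is required, the optimal AoI of user 2 is*
$$\frac{3K}{2p}+\frac{1+o(1)}p\Big(\frac{3(1+q)^2}{2q}\Big)^{1/3}K^{2/3}.$$

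*Proof.* The upper bound is Theorem 1. For the lower bound, apply Proposition 1 with $\lambda=A^2/(4B)$ if $e\le2B/A$, and with $\lambda=B/e^2\gg\ln K$ otherwise. In both cases, $2\sqrt{\lambda B}-\lambda e=\Psi(e)\ge\sqrt{\lambda B}$. ∎

**Remark.** For $p=1/2$, the price of priority is asymptotically $A\approx3.78K^{2/3}$. A concession of only about $0.79K^{1/3}$ by user 1 halves it.

## VII. Without Feedback from User 2

We now consider schemes that are greedy for user 1 and whose encoder does not depend on the erasures of user 2. Cycle $j$ ends at the time $d_j$ of the $jK$-th reception of user 1. It has length $T_j\ge K$ and serves $U_j=u_{d_{j-1}}$. In this section, $n=\lceil\sqrt{K/\eta}\,\rceil$, so that both $n\eta$ and $K/n$ are of order $K^{3/4}(\ln K)^{1/4}$.

The source can no longer observe the backlog, so our scheme adds a safety margin in every cycle. Superposing combinations for a silent user on the retransmissions to another user is an idea from [17].

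**Proposition 2.** *Some such scheme has $e_2=O(n\eta+K/n)$.*

*Proof.* Group the cycles into periods of $n$, numbered $i=1,\dots,n$ within a period. Let $\ell_i=(i-1)\lceil C\eta\rceil\ll K$, where $C$ is a large constant. Cycle $i$ has two stages.

1. For $k=1,\dots,\ell_i$, repeat the $k$-th symbol of $U_i$ until user 1 receives it. In each slot, add a fresh uniformly random linear combination of $U_{i-1}$.
2. Send linear combinations of $U_i$, each uniform outside the span known to user 1, until user 1 decodes.

This scheme is greedy for user 1. Suppose user 2 receives $r\ge1$ symbols in a run of stage 1. Their differences are $r-1$ independent, uniformly random equations in $U_{i-1}$. Once $U_{i-1}$ is known, the run also reveals one symbol of $U_i$.

The following holds with probability $1-O(K^{-10})$, for a constant $C_1\ge1$ that does not depend on $C$. In stage 1, user 2 has at least $\ell_i-C_1\eta$ receptions, which lie in $\kappa\ell_i\pm C_1\eta$ runs. In stage 2, it has at least $K-\ell_i-C_1\eta$ receptions. Stage 1 lasts $O(n\eta)$ slots, and the cycle lasts $O(K)$ slots.

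A stage-2 combination lies in a given subspace of codimension at least $\eta$ with probability at most $2^{1-\eta}$. So, except with probability $O(K^{-10})$, user 2 is short of at most $(1-\kappa)\ell_i+2C_1\eta$ equations in $U_i$ once it knows $U_{i-1}$. For $i<n$, the next cycle supplies at least $(1-\kappa)\ell_{i+1}-2C_1\eta$ random equations. For large $C$, this exceeds the shortfall by $\eta$, so they complete the rank except with probability $2^{1-\eta}$.

Since $\ell_1=0$, induction shows that with probability $1-O(K^{-9})$, user 2 decodes each of $U_1,\dots,U_{n-1}$ within $O(n\eta)$ slots of user 1. These delays and the loss of $U_n$ add area $O(n^2\eta K+K^2)$ per period of mean length $nm$. Periods fail independently, and failures contribute $o(1)$ as in Lemma 2. ∎

**Proposition 3.** *Every such scheme has $e_2=\Omega(K/n)$.*

*Proof.* The first $jK$ symbols received by user 1 determine $U_1,\dots,U_j$, so by counting entropy they are functions of these updates. Any symbol of cycle $j$ might be received by user 1, so it too is a function of $U_1,\dots,U_j$. In particular, user 2 can decode no other updates.

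Condition on $\omega$ and on all erasures of user 1. Define
$$H_j=H(y_2^{d_j}\mid U_1,\dots,U_{j-1}),\qquad \beta_j=K-H_j,\qquad \nu_j=N_2(d_{j-1},d_j)-H_j.$$
The nonnegative pair $(\beta_j,\nu_j)$ depends only on the erasures of user 2 in cycle $j$. These pairs are therefore independent. Moreover, $\xi_j=\beta_j-\nu_j$ is distributed as $K-\mathrm{Bin}(T_j,p)$.

*Step 1: the cost of a cycle.* If user 2 has decoded $U_{j-1}$ at time $t\in[d_{j-1},d_j]$, then as in (11),
$$\beta_{j-1}+H(y_2^t\mid U_1,\dots,U_{j-1})\le N_2(d_{j-1},t).$$
This forces $t-d_{j-1}\ge\beta_{j-1}$ and, on taking $t=d_j$, also $\nu_j\ge\beta_{j-1}$.

Let $c_j=K$ if $\nu_j<\beta_{j-1}$, and $c_j=\beta_{j-1}$ otherwise. Then $c_j\ge\beta_{j-1}$, and user 2 lacks $U_{j-1}$ during the first $c_j$ slots of cycle $j$. It can hold $U_j$ only during the last $V_j=(T_j-T_j')^+$ slots, where $T'_j$ is the time it needs for $K$ receptions. Since $\mathbb EV_j^2=O(K)$, taking unconditional expectations gives, for $j\ge3$,
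$$\mathbb E\int_{d_{j-1}}^{d_j}(\delta_2-\delta_1)\ge\mathbb E\big[K(c_j-V_j)-T_{j-1}V_j\big]\ge K\,\mathbb Ec_j-O(K^{3/2}).$$
Cycle lengths are i.i.d. with mean $m$ and exponential tails, and $\sqrt K\ll K/n$. So it suffices to show that $\sum\mathbb Ec_j=\Omega(K)$ over any $n$ consecutive cycles, which we relabel $1,\dots,n$.

With probability at least $1/2$, the erasures of user 1 satisfy $\sum_{j\le n}|K-pT_j|\le2n\sqrt K$. Condition on such a history, and let $\alpha_j=\mathbb P[\nu_j<\beta_{j-1}]$. If $\sum\alpha_j\ge1/100$, we are done, so assume otherwise.

*Step 2: the backlog must grow.* Put $\pi_j=\max(\sqrt{\alpha_j},K^{-1/16})$, which is at most $1/10$ for large $K$. All but at most $K^{1/8}=o(n)$ indices have $\pi_j=K^{-1/16}$.

Let $t_j$ be the least nonnegative integer with $\mathbb P[\beta_{j-1}>t_j]\le\pi_j$. Then $\mathbb P[\beta_{j-1}\ge t_j]\ge\pi_j$, and independence gives $\mathbb P[\nu_j<t_j]\le\alpha_j/\pi_j\le\pi_j$. Therefore
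$$\mathbb P[\xi_j>t_{j+1}-t_j]\le\pi_j+\pi_{j+1}\le1/5\qquad(j<n).$$

A binomial median is within 1 of the mean, so $t_{j+1}-t_j\ge K-pT_j-1$ for every $j<n$. By the Berry–Esseen theorem, for a small constant $c_0>0$ and large $K$,
$$\mathbb P[\xi_j\ge K-pT_j+c_0\eta]>2K^{-1/16}.$$
Hence $t_{j+1}-t_j\ge K-pT_j+c_0\eta$ for all but $o(n)$ indices. Summing, and using $\sqrt K\ll\eta$, we get $t_j\ge c_0n\eta/3$ for $n/2\le j\le n$.

For each such $j$, with probability at least $2/5$, both $\nu_j\ge t_j$ and $\xi_j\ge K-pT_j-1$ hold. In that case $\beta_j=\nu_j+\xi_j\ge c_0n\eta/4$. Thus $\sum\mathbb Ec_j=\Omega(n^2\eta)=\Omega(K)$. ∎

Propositions 2 and 3 together give the following.

**Theorem 3.** *Among schemes that are greedy for user 1 and use no feedback from user 2,*
$$\inf e_2=\Theta\big(K^{3/4}(\ln K)^{1/4}\big).$$

The encoder of Proposition 2 ignores user 2. One broadcast therefore gives this excess to each of any number of silent users with the same channel statistics.

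## VIII. Discussion and Extension

With equal links, coding across updates makes priority free to first order, but not to second order. The other user pays order $K^{2/3}$ if it reports its erasures. If it is silent and user 1 is served greedily, it pays order $K^{3/4}(\ln K)^{1/4}$. These results are asymptotic, and the error term $O(\sqrt{K\ln K})$ becomes negligible only slowly.

Theorem 2 does not cover concessions of order $\sqrt{K/\ln K}$ or more, and Theorem 3 does not identify a constant. We also do not know whether several users with feedback can all attain the excess $A$ at once.
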